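# Constant-Congestion Rounding in the Two-Fold Butterfly, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every permutation of $n=2^L$ inputs can be routed with constant congestion through the two-fold butterfly, and through $2L-1$ shuffle-exchange stages. The paths split into a constant number of conflict-free passes and can be found in randomized polynomial time. The best earlier congestion bound was $O(\log\log n/\log\log\log n)$. Thus the 1975 rearrangeability conjecture of Beneš holds up to a constant factor in congestion, and it holds exactly on a fixed constant fraction of the terminals.

The algorithm rounds the uniform fractional routing in continuous time. It inserts dummy paths so that every free wire is consumed at the same rate, which makes the moments of the process essentially independent of the permutation. As applications we obtain a constant integrality gap for weighted circuit switching and the optimal trade-off between stages and congestion. We also give an online algorithm with constant congestion for a slightly deeper network.

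## 1 Introduction

Circuit switching is a packing problem. There is a variable $x_p\in\{0,1\}$ for each path $p$, each request must receive a path, and each wire $e$ imposes the constraint $\sum_{p\ni e}x_p\le1$. The largest left-hand side is the *congestion*.

Let $n=2^L$ and $N\ge L$. In the $N$-stage shuffle-exchange network $S_N$, a path from input $s$ to output $d$ is a binary word $smd$ with $|s|=|d|=L$ and $|m|=N-L$. Its *wire* at level $j$, for $0\le j\le N$, is the window formed by bits $j+1,\dots,j+L$. Consecutive windows overlap in $L-1$ bits, which name a $2\times2$ *switch*. The network $S_{2L}$ is isomorphic to two butterflies in series, the *two-fold butterfly*. A permutation is a set of $n$ requests $(s_i,d_i)$ with distinct sources and distinct destinations. A *pass* is a set of wire-disjoint paths.

In $S_{2L}$, spreading each request uniformly over its $n$ paths puts load 1 on every wire. Independent rounding [RT87] then gives congestion $O(\log n/\log\log n)$. Since paths have only $O(\log n)$ wires, rounding based on the Lovász Local Lemma improves this to $O(\log\log n/\log\log\log n)$; see [HS14]. Cole et al. [C+98] achieve the same bound with a distributed protocol, and $O(\log\log n)$ when requests arrive and depart. Madan and Sen [MS15] apply Brownian rounding and the Local Lemma to this network, again obtaining $O(\log\log n/\log\log\log n)$, and ask for an online implementation.

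Beneš [Ben75] conjectured that no loss is necessary: every permutation should be routable in one pass through $S_{2L-1}$. One pass is known to suffice with $3L-O(1)$ stages [VR88, LT89]. To our knowledge, no congestion bound better than that of the Local Lemma was known for $2L$ stages, even non-constructively.

### 1.1 Main results and applications

**Theorem 1.1.** *There is an absolute constant $C$ such that every permutation can be routed in $C$ passes through $S_{2L}$, and also through $S_{2L-1}$. In particular the congestion is at most $C$. The paths can be found in expected time polynomial in $n$.*

**Corollary 1.2.**

1. *In $S_{2L-1}$ and $S_{2L}$, take any weighted input–output pairs and any uniform integer wire capacity. There is a feasible integral routing whose weight is at least $1/C$ times the fractional optimum.*
2. *There are fixed sets of $\Omega(n)$ inputs and equally many outputs of $S_{2L-1}$ such that every bijection between them can be routed in one pass.*
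3. *For $0\le r\le L$, the optimal congestion of a worst-case permutation in $S_{2L-r}$ is $\Theta(2^{r/2})$.*

**Theorem 1.3.** *Fix $0<\eta\le1$ and let $N=\lceil(1+\eta)L\rceil$. Consider any sequence of arrivals and departures, fixed in advance, in which the active requests always have distinct sources and distinct destinations. There is an online algorithm for $S_{2N}$ that never reroutes, always has congestion $O(\eta^{-2})$, and rejects each request with probability $O_\eta(n^{-2})$. It uses $O_\eta(n\log n)$ arithmetic operations per request.*

**Remark.** (i) Our constant $C$ is very large, and we do not decide the exact conjecture. (ii) Both algorithms are centralized, unlike those of [C+98]. (iii) We do not know whether constant congestion is possible online with exactly $2L$ stages.

### 1.2 Overview and related work

Suppose a small fraction $\rho$ of the requests has been routed disjointly. A further path is free with probability only $n^{-O(\rho)}$, but a request has $n$ paths. The difficulty is to keep the surviving paths evenly spread. We give a free path a weight that doubles for each switch on it that is already set. On either half of the network, these weights describe a random walk that loads all free wires equally.

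The permutation correlates the two halves. Near the middle level the resulting flows have fluctuations of constant size, so we must discard paths through overloaded wires. We then add dummy half-paths to restore exactly uniform rates. Two kinds of marks cancel the main remaining correlations. The moments of the weights can then be computed explicitly, up to polynomially small errors. They show that the weight discarded at distance $k$ from the middle decays geometrically in $k$. Hence the total loss does not grow with $L$.

Martingale weights and equalizing random choices come from the semi-random method, in particular Johansson's colouring of triangle-free graphs; see [MR02]. Random settings of the outer stages were used in [C+98]. Our random walk is the motion of one card in the Thorp shuffle given the paths of other cards, studied in [MRS09] and in the recent proofs of logarithmic mixing [OAI26].

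In related work, Bradley [Bra14] studied superconcentration on pairs of butterflies, and Chojecki [Cho26] disproved the exact conjecture for $k\times k$ switches with $k\ge3$. Networks built from expanders admit online routing with congestion 1 [ALM96].

## 2 A rounding procedure using dummy paths

We work in $S_{2L}$ and may assume that $L$ is large. Put
$$\ell=\lfloor L/40\rfloor,\qquad \varepsilon=2^{-\ell},\qquad H=2\ell,\qquad R=3H,\qquad Z=L-2H .$$

### 2.1 The outer stages

Choose independent uniformly random functions $\psi,\psi':\{0,1\}^{L-H}\to\{0,1\}^H$. Write $s_i=s's''$ and $d_i=d''d'$ with $|s'|=|d'|=H$, and set
$$a_i=s'\oplus\psi(s''),\qquad b_i=d'\oplus\psi'(d'').$$
For $z\in\{0,1\}^Z$, the *candidate* $(i,z)$ is the path of request $i$ with middle string $m=a_izb_i$. Its window at any level $j\le H$ contains $s''$, and therefore determines $s'$. So candidates of different requests never conflict at levels $0,\dots,H$. The same holds at levels $2L-H,\dots,2L$.

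Two requests are *left-close* if they have the same $a$ and their sources agree outside the first $H+\ell$ bits. They are *right-close* if they have the same $b$ and their destinations agree outside the last $H+\ell$ bits. Both are equivalence relations with classes of size $2^\ell$. A request is *crowded* if some other request is both left-close and right-close to it.

Call $(\psi,\psi')$ *balanced* if the following holds for all $a,b\in\{0,1\}^H$ and every string of length $R$. The number of requests with $(a_i,b_i)=(a,b)$ whose source ends with that string is $(1\pm2^{-H})2^{L-R-2H}$, and so is the number whose destination begins with it.

**Lemma 2.1.** *For each $i$, with probability at least $1-2\varepsilon$, the pair $(\psi,\psi')$ is balanced and $i$ is not crowded.*

The proof is in the appendix.

### 2.2 Framework and notation

The *left side* consists of levels $H,\dots,L$ and the *right side* of levels $2L-H,\dots,L$. Each side is directed toward the middle and has its own copy of level $L$. On each side, the $n$ *entry wires* at the first level correspond bijectively to the requests. A *half-path* runs from an entry wire to the middle. A *segment* is an initial part of a half-path, possibly just its entry wire.

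Wires at levels $L\pm k$ have *distance* $k$. A switch leading from distance $k$ to distance $k-1$ has distance $k$ and *depth* $L-H-k$. The following facts are immediate from the description by windows.

* Within a side there is at most one directed path between two given wires or switches.
* Two left half-paths share a switch at distance $k$ exactly when their middle strings agree outside the last $k$ bits and their sources have the same last $k-1$ bits. At depth $j$, the first condition says that the first $H+j$ bits agree.

Reversing all words exchanges the sides, so every statement has a mirror image.

A *state* consists of wire-disjoint half-paths on each side, a set of marked requests, and a set of marked middle strings. A wire is *free* if no half-path uses it. A switch is *set* if some half-path uses it. For a segment $h$ define
$$w(h)=\mathbf 1[\text{all wires of }h\text{ are free}]\cdot2^{\#\text{ set switches on }h}.$$
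For a candidate $p=(i,z)$ with halves $h,h'$ and middle string $m$, define
$$W(p)=w(h)\,w(h')\,\mathbf 1[i\text{ and }m\text{ are unmarked}],$$
$$F_i(e)=2^{-Z}\sum_{z:\,(i,z)\ni e}W(i,z),\qquad F(e)=\sum_iF_i(e).$$
Let $\chi_i$ indicate that $i$ is unmarked and both of its entry wires are free.

Start a walk at a free entry wire. At an unset switch it takes a random out-wire, and at a set switch it takes the only free one. It follows a segment $h$ having $j$ switches with probability $2^{-j}w(h)$. Let $\mu_i(e)$ be the probability that the walk of request $i$ on the side of $e$ visits $e$, with $\mu_i(e)=0$ if that entry wire is used. Induction over the levels gives
$$\sum_i\mu_i(e)=\mathbf 1[e\text{ is free}].\tag{1}$$

Let $K\ge4$ be an integer constant and $\lambda=1/(2K)$. A candidate of $i$ is *admissible* if $i$ is not crowded and, on both sides,

* **(A1)** its wire $e$ at distance $2H$ has $F_i(e)\le2\mu_i(e)$;
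* **(A2)** each of its wires $e$ at distance less than $2H$ has $F(e)\le K$.

Give an admissible candidate the rate $r(p)=\lambda2^{-Z}W(p)$, and every other candidate rate 0. Let $r_i$ be the total rate of the candidates of $i$. A *transition* is a pair of an in-wire and an out-wire of one switch.

**Lemma 2.2.** *In every state, one can assign additional "dummy" rates to free half-paths so that, counting candidates and dummies together, each free wire has rate $1$ and each transition of an unset switch has rate $1/2$.*

*Proof.* By (A2), candidates put rate at most $\lambda K=1/2$ on each wire at distance less than $2H$. By (A1), request $i$ puts rate at most $2\lambda\mu_i(e)$ on each wire $e$ at distance $2H$. Summing over the wires reachable from $e$ extends this bound to larger distances. By (1), these wires also carry candidate rate at most $1/2$.

Put flow $1/2$ on every transition of an unset switch, and flow 1 on every free transition of a set switch. This is a flow from the entry wires to the middle, with value 1 on each free wire. It dominates the candidate flow on every transition. Decompose the difference into half-paths. $\square$

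Fix one such decomposition for each state. A *move* adds either a candidate (a *real* move) or a dummy half-path to the state. The algorithm in Figure 1 performs each move at its rate. Its real moves form a pass.

> **Figure 1. Algorithm Equalized Rounding**
>
> Start from the empty state. Each request has an independent Poisson clock of rate 2. Each ring carries an independent label, uniform in $[0,2]$.
>
> **Until** time $T$, when the clock of $i$ rings with label $x$:
>
> 1. If $x<r_i$, add a candidate of $i$, chosen in proportion to its rate.
> 2. If $r_i\le x<1$ and the left entry wire of $i$ is free, add a dummy starting there, chosen in proportion to its rate.
> 3. If $1\le x<2-r_i$, do the same on the right.
> 4. If $x\ge2-r_i$, mark $i$.
>
> Using separate clocks, mark each middle string at the total rate of the candidates with that middle string. Recompute all rates after every change.

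### 2.3 Routing every request

The next lemma is proved in Section 3.

**Lemma 2.3.** *There are absolute constants $K$ and $0<T\le1$ such that, if $(\psi,\psi')$ is balanced and $i$ is not crowded, then at each fixed time $t\le T$,*
$$\Pr[\chi_i=1\text{ and }r_i<\lambda/2]=O(\varepsilon^{1/5}).$$

*Proof of Theorem 1.1.* Call $i$ *selected* if its first ring occurs by time $T$ and has label below $\lambda/2$. This has constant probability $p_0=(1-e^{-2T})\lambda/4$. Before its first ring we have $\chi_i=1$. So, under the hypotheses of Lemma 2.3, the probability that $i$ is selected but not routed is at most
$$\frac\lambda2\int_0^T\Pr[\chi_i=1,\ r_i<\lambda/2\text{ at time }t]\,dt=O(\varepsilon^{1/5}).$$

Make $P=\lceil1/p_0\rceil$ runs. For each request, couple its $P$ clocks so that it is selected in at least one run. Do this independently for different requests, so that each run has the correct law. By Lemma 2.1 and a union bound over the runs, a given request stays unrouted with probability $O(\varepsilon^{1/5})=O(n^{-1/200})$.

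Repeat everything independently 400 times, including the choice of $\psi,\psi'$. With probability $1-O(1/n)$, every request is routed in one of the $400P$ passes. A run has $O(n)$ expected events and at most $n^2$ candidates, so it takes polynomial time. The outcome can be checked and the procedure repeated if needed.

For $S_{2L-1}$, split the requests into four classes by the last bit of the source and the first bit of the destination. Within a class, delete these two bits, extend to a permutation on $L-1$ bits, and route it through $2(L-1)$ stages. Now reinsert the bits. Each window of length $L$ contains exactly one reinserted bit, and its remaining bits form a window of the shorter word. So passes remain passes. $\square$

## 3 Analysis of the weights

Fix a balanced pair $(\psi,\psi')$ and a time $t\le T\le1$. We write $\tilde O(x)$ for a quantity of absolute value at most $cL^c2^{cTL}x$. Here $c$ is an absolute constant, independent of $K$ and $T$.

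### 3.1 Moments

A *pattern* $\alpha$ consists of a list of boundedly many segments, a set $I$ of requests, and a set $M$ of middle strings. The union $U$ of the segments must contain both entry wires of each $i\in I$ and both copies of each $m\in M$. Put
$$X_\alpha=\mathbf 1[\text{no element of }I\cup M\text{ is marked}]\prod_{h\in\alpha}w(h).$$
A product of candidate weights has this form, with $I$ and $M$ the sets of their requests and middle strings.

A *gate* is an entry wire in $U$, or a switch traversed by the segments that has exactly one in-wire in $U$. A half-path *enters* at a gate if it starts with that entry wire, or reaches that switch by the other in-wire. For $\theta\ge0$, assign factors to the gates as follows.

| Gate | Factor |
|---|---|
| entry wire, or switch with both out-wires in $U$ | $e^{-\theta}$ |
| unset switch with one out-wire in $U$, traversed by $\nu$ segments | $e^{-\theta}+(1-e^{-\theta})2^{\nu-1}$ |
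| set switch with one out-wire in $U$, traversed by $\nu$ segments | $2^\nu$ |

The *ideal value* $V_\alpha$ is the product of these factors in the empty state with $\theta=t$. Clearly $V_\alpha=\tilde O(1)$.

For a real move $q$, let $\sigma(q)\in\{0,1,2\}$ count how many of the statements "its request is in $I$" and "its middle string is in $M$" hold. For a dummy move put $\sigma(q)=0$. A move is *regular* if it enters at most once, or if it enters exactly once on each side and has $\sigma(q)=1$. Let $\kappa_\alpha$ be the total rate of irregular moves in the current state.

**Lemma 3.1.** *We have $\mathbb EX_\alpha^2=\tilde O(1)$ at all times up to $T$. Suppose $\alpha$ is random, independent of the process, and $\mathbb E_\alpha\kappa_\alpha\le\kappa$ in every state. Then*
$$\mathbb E_\alpha\bigl|\mathbb EX_\alpha(t)-V_\alpha\bigr|=\tilde O(\sqrt\kappa).$$

*Proof.* At time $\tau\le t$, let $f(\tau)=0$ if a wire of $U$ is used or an element of $I\cup M$ is marked. Otherwise let $f(\tau)$ be the product of the gate factors with $\theta=t-\tau$. While $U$ is free, a switch with both in-wires or both out-wires in $U$ is unset. Hence $f(t)=X_\alpha(t)$ and $f(0)=V_\alpha$. Also $f(\tau)\le\tilde O(1)X_\alpha(\tau)$.

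Suppose $f>0$. If $q$ enters at a gate $g$ and uses a wire of $U$ there, put $\delta_g(q)=-1$. If it enters at $g$ without using such a wire, let $\delta_g(q)$ be the relative change of the factor when the switch becomes set. In all other cases put $\delta_g(q)=0$.

We claim that the logarithmic derivative in $\tau$ of the factor of $g$ equals $-\sum_q\mathrm{rate}(q)\delta_g(q)$. We check the three rows of the table using Lemma 2.2.

* In the first row both quantities equal 1.
* In the second row, a factor $\gamma$ has derivative $\gamma-2^{\nu-1}$, and $\sum_q\mathrm{rate}(q)\gamma\delta_g(q)=\frac12(-\gamma)+\frac12(2^\nu-\gamma)=2^{\nu-1}-\gamma$.
* In the third row the other in-wire is already used, so both quantities vanish.

Marks send $f$ to zero at total rate $\sum_q\mathrm{rate}(q)\sigma(q)$. If the move $q$ multiplies $f$ by $\xi(q)$, the drift of $f$ is therefore
$$f\sum_q\mathrm{rate}(q)\Bigl[\xi(q)-1-\sum_g\delta_g(q)-\sigma(q)\Bigr].\tag{2}$$
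If $q$ enters at most once, then $\sigma(q)=0$ and $\xi(q)=1+\sum_g\delta_g(q)$, so the bracket vanishes. A regular move of the other kind uses a wire of $U$ on each side, so both of its entries have $\delta_g(q)=-1$. Its bracket is $0-1+2-1=0$.

By uniqueness of paths, a move meets each segment in at most one interval. So every bracket is $O(1)$, and
$$|\mathbb EX_\alpha(t)-V_\alpha|\le O(1)\int_0^t\mathbb E[f(\tau)\kappa_\alpha]\,d\tau.\tag{3}$$

A pattern made of $\nu$ copies of one segment $h$, with $I=M=\emptyset$, has no irregular move. By (3), $\mathbb Ew(h)^\nu$ equals its ideal value, which is $\tilde O(1)$ for bounded $\nu$. Hölder's inequality now gives $\mathbb EX_\alpha^2=\tilde O(1)$.

Finally, $\kappa_\alpha=O(L)$, since each gate is entered at rate at most 1. Thus $\mathbb E_\alpha\kappa_\alpha^2=O(L\kappa)$. Average (3) over $\alpha$ and apply Cauchy–Schwarz. $\square$

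A *star* is a union of segments that all contain a common wire $e$. The ideal values of stars have a simple description. Let $\rho=1-e^{-t}$. Give each switch $u$ an independent variable $\omega_u$ that equals $0,1,-1$ with probabilities $1-\rho,\rho/2,\rho/2$. Put $w^*(h)=\prod_{u\in h}(1\pm\omega_u)$, with sign $+$ if $h$ goes straight through $u$ and $-$ if it crosses.

**Lemma 3.2.** *A half-path enters a star at most once. The product of the ideal factors of a star is $e^{-t}\,\mathbb E\prod_hw^*(h)$.*

*Proof.* Suppose a half-path visits switches $u$ and then $u'$ of the star. If both precede $e$, its portion from $u$ to $u'$ extends to a path from $u$ to $e$. If both follow $e$, it extends to a path from $e$ to $u'$. Otherwise the star itself joins $u$ to $u'$. In each case, uniqueness of paths puts that portion inside the star. So there is no second entry.

A switch with one transition, used $\nu$ times, contributes $1-\rho+\rho2^{\nu-1}$ to $\mathbb E\prod w^*(h)$. This is its ideal factor. A switch at which segments split or merge contributes $e^{-t}$. Splitting switches are gates with that factor. The number of merging switches is one less than the number of entry wires, which accounts for the extra $e^{-t}$. $\square$

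### 3.2 Irregular moves are rare

A *bundle* $\beta$ is a list of at most three pairs $(i,y)$, where $y\in\{0,1\}^Z$ vanishes outside its last $H$ bits. Let $\beta(z)$ be the list of candidates $(i,z\oplus y)$. We impose two conditions, neither of which depends on $z$:

* all these candidates share a left wire at distance at most $2H$;
* those with the same $b$ share a right wire.

Right half-paths with different $b$ lie in different components of the right side. So, by Lemma 3.2, a move enters $\beta(z)$ at most once on each side.

A set of requests is *separated* if, for any two distinct members $i,i'$, no request is left-close to $i$ and right-close to $i'$. In particular, distinct members are neither left-close nor right-close.

**Lemma 3.3.** *Let $\alpha$ be the pattern of $\beta(z)$, or of $\beta(z)$ together with $\beta'(z')$, where $\beta,\beta'$ are bundles and $z,z'$ are independent and uniform. If the requests of $\alpha$ are separated, then $\mathbb E_\alpha\kappa_\alpha=O(L^2\varepsilon)$ in every state.*

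*Proof.* First consider an irregular move $q$ that meets only one bundle, say $\beta(z)$. It is real, meets both sides, and has $\sigma(q)\in\{0,2\}$.

The real moves of requests in $I$ have total rate $O(1)$. Each has its middle string in $M$ with probability $O(2^{-Z})$. This handles $\sigma(q)=2$.

Let $\sigma(q)=0$. Suppose $q$ meets the left half of $p\in\beta(z)$ at depth $j$ and the right half of $p'\in\beta(z)$ at depth $j'$. Two cases are impossible.

* Suppose $j,j'<\ell$. The request of $q$ is left-close to that of $p$ and right-close to that of $p'$. By separation, $p$ and $p'$ have the same request. The request of $q$ is not crowded, so it is this same request. This contradicts $\sigma(q)=0$.
* Suppose $j+j'>Z$ and $j'\ge H$. The middle string of $q$ agrees with that of $p'$ in its last $H+j'\ge2H$ bits, and with that of $p$ in all the other bits. The middle strings of $p$ and $p'$ agree outside the last $2H$ bits. So $q$ has the middle string of $p'$, again a contradiction.

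Fix any other $j,j'$ and the positions of $p,p'$ in the bundle. As $z$ varies, the two switches range over at most $2^j$ and $2^{j'}$ possibilities. A switch carries rate at most 2, so the moves that can occur have total rate at most $2^{1+\min(j,j')}$. For each of them, the two meetings prescribe $\min(Z,j+j')$ bits of $z$. The expected rate is thus at most
$$2^{1+\min(j,j')-\min(Z,j+j')}\le\max\{2^{1-\ell},2^{1+H-Z}\}=2\varepsilon .$$
There are $O(L^2)$ choices to sum over.

Now consider moves that meet both bundles. For fixed $z'$, the moves meeting $\beta'(z')$ have total rate $O(L)$. Each meets $\beta(z)$ at depth at least $\ell$ with probability $O(\varepsilon)$. The same holds with the bundles exchanged.

In the remaining case all meetings have depth less than $\ell$. By separation, on each side the move meets half-paths of at most one request. These form a star, so it enters at most once on each side. If it meets both sides, its request is in $I$ by the first case above. Its middle string is not in $M$, since it has no meeting near the middle. So it is regular. $\square$

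### 3.3 Error bounds

We first control the weight lost to (A1).

**Lemma 3.4.** *For each request $i$ and each side, summing over the wires $e$ at distance $2H$,*
$$\mathbb E\sum_e|F_i(e)-\chi_i\mu_i(e)|=\tilde O(\varepsilon^{1/4}).$$

*Proof.* Take the left side and write $z=z_0y$ with $|y|=H$. The string $z_0$ determines the segment $h$ from the entry wire of $i$ to distance $2H$. The sum equals $\operatorname{avg}_{z_0}|G(z_0)|$, where
$$G(z_0)=\operatorname{avg}_yW(i,z_0y)-\chi_iw(h).$$
Expanding $G^2$ gives three kinds of patterns:

* two candidates of $i$, which for fixed $y\oplus y'$ form a bundle at a uniform $z$;
* one candidate together with $h$, which has the same $U,I,M$ as the candidate alone;
* two copies of $h$ and the right entry wire, with $I=\{i\}$ and $M=\emptyset$, which has no irregular move.

Each has one star on each side. Lemmas 3.1–3.3 give
$$\operatorname{avg}_{z_0}\mathbb EG^2=e^{-2t}(1+\rho)^{Z-H}\,\mathbb E\bigl(\operatorname{avg}_yA_yB_y-1\bigr)^2+\tilde O(\sqrt\varepsilon).$$
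Here $A_y$ is the product of the factors $1\pm\omega_u$ on the left half after $h$, and $B_y$ is their product on the whole right half. The two families are independent, and all their members have mean 1.

If $y,y'$ first differ in position $j$, then $\mathbb EA_yA_{y'}=(1+\rho)^{j-1}(1-\rho)$. The same formula holds for $B$, with positions counted from the end. Thus the pairs that differ both in their first $\ell$ bits and in their last $\ell$ bits contribute
$$\Bigl(\sum_{j=1}^{\ell}2^{-j}(1+\rho)^{j-1}(1-\rho)\Bigr)^2\le1$$
to $\mathbb E(\operatorname{avg}_yA_yB_y)^2$. The other pairs form a fraction at most $2\varepsilon$ and contribute $\tilde O(\varepsilon)$. So the variance is $\tilde O(\varepsilon)$, and Cauchy–Schwarz finishes the proof. $\square$

For (A2), the flow on a single wire near the middle is not concentrated. The next lemma shows that its average effect on one request is.

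**Lemma 3.5.** *Assume $(1+3T)^{12}\le\sqrt2$. Fix a request $i$, a side, and $0\le k<2H$. Let $e(z)$ be the wire of $(i,z)$ at distance $k$ on that side, and let $\Lambda=\operatorname{avg}_zW(i,z)$. Then*
$$\operatorname{avg}_zW(i,z)\,\mathbf 1[F(e(z))>K]\le\frac{\varphi\Lambda+\Psi}{(K/2-1)^2},$$
*where $\varphi$ is a number with $|\varphi|=O(2^{-k/4})+\tilde O(\varepsilon)$, and $\mathbb E\Psi^2=\tilde O(\sqrt\varepsilon)$.*

*Proof.* Take the left side. Let $Q$ be the set of pairs $v=(i',y)$ for which the candidate $p_v=(i',z\oplus y)$ uses $e(z)$. This set does not depend on $z$, and each $y$ vanishes outside its last $\max(k-H,0)$ bits. Balance gives $|Q|=(1\pm2^{-H})2^Z$, and the following two facts for uniform $v\in Q$.

* **(Q1)** The last $R$ bits of the source and the last $k$ bits of the middle string are jointly uniform over their $2^R$ possible values, up to a factor $1\pm O(2^{-H})$.
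* **(Q2)** For a fixed string of length $x\le R$, the probability that the source ends with it, or that the destination begins with it, is $O(2^{k-x})$.

Call a list of at most four elements of $Q$ *typical* if, after $(i,0)$ is added to it:

1. no two members have sources with the same last $R$ bits, or destinations with the same first $R$ bits;
2. the requests are separated;
3. any two members with the same $b$ have the same $y$.

A uniformly random list is atypical with probability $O(2^{-H})$. For condition 1 use (Q2). For condition 2, each request excludes $O(2^{2\ell})$ others, and each of those is drawn with probability $O(2^{H-Z})$. Condition 3 is automatic if $k\le H$, and otherwise follows from (Q1). In a typical list, $(i,0)$ and any two other members form a bundle.

*Definition of $\varphi$ and $\Psi$.* Let $p=(i,z)$ and $Y(z)=e^t\operatorname{avg}_vW(p_v)-1$. If $F(e(z))>K$, then $Y(z)>K/2-1$. Write $V(\cdot)$ for the ideal value of a list of candidates, and put
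$$J(v_1,v_2)=\frac{e^{2t}V(p,p_{v_1},p_{v_2})-e^tV(p,p_{v_1})-e^tV(p,p_{v_2})+V(p)}{V(p)}.$$
This is $\tilde O(1)$. It does not depend on $z$, because translating all middle strings preserves incidences. Set
$$\varphi=\operatorname{avg}J,\qquad \Psi=\operatorname{avg}_zW(i,z)\bigl(Y(z)^2-\varphi\bigr).$$
The inequality in the lemma follows at once.

*The bound on $\Psi$.* Expand $\Psi^2$ as an average over $z,z',v_1,\dots,v_4$. Each term is a linear combination, with coefficients $\tilde O(1)$, of products of at most six candidate weights. The candidates for $v_1,v_2$ accompany $p=(i,z)$, and those for $v_3,v_4$ accompany $p'=(i,z')$. Atypical lists contribute $\tilde O(\varepsilon)$. For typical lists, Lemmas 3.1 and 3.3 let us replace expectations by ideal values, with total error $\tilde O(\sqrt\varepsilon)$.

Except with probability $2^{2R-L}\le\varepsilon$, the middle strings of $p$ and $p'$ differ somewhere outside their first $R$ and last $R$ bits. Then a switch common to the two bundles has distance greater than $R$. By condition 1, such a switch lies only on $p$ and $p'$. The same holds for a common entry wire. Comparing factors gate by gate, we get
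$$V(\beta,\beta')=V(p,p')\,\frac{V(\beta)}{V(p)}\,\frac{V(\beta')}{V(p')}$$
for sublists $\beta\ni p$ and $\beta'\ni p'$ of the two bundles. Hence
$$\mathbb E\Psi^2=\operatorname{avg}\;V(p,p')\bigl(J(v_1,v_2)-\varphi\bigr)\bigl(J(v_3,v_4)-\varphi\bigr)+\tilde O(\sqrt\varepsilon).$$
The average on the right is zero.

*The bound on $\varphi$.* Let $A(p)$ be the product of $1\pm\omega_u$ over the left switches of $p$ at distance at most $R$. Put
$$J_0(v_1,v_2)=\mathbb E\bigl[A(p)(A(p_{v_1})-1)(A(p_{v_2})-1)\bigr].$$
Suppose $(v_1,v_2)$ is typical and the three middle strings are distinct. The right halves are then disjoint, by condition 3. The left halves form a star and share no switch beyond distance $R$. So Lemma 3.2 gives $J=J_0$.

If the distribution in (Q1) were exactly uniform, $A(p_v)$ would have average 1 for every $\omega$. Indeed, averaging over the source bits one at a time removes the factors at distances $R,R-1,\dots,k+1$. Averaging over the last bits of the middle string then removes those at distances $1,2,\dots,k$. Since $J_0=\tilde O(1)$, (Q1) gives $\operatorname{avg}J_0=\tilde O(2^{-H})$.

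It remains to treat typical pairs for which two of the three middle strings coincide. By (Q1) this has probability $O(2^{-k})$. Let $x<R$ be the greatest length of a common suffix of two of the three sources, or a common prefix of two of the three destinations. At most $6(x+1)$ switches are shared, and each has factor at most $1+3T$. So
$$|J|+|J_0|=O\bigl((1+3T)^{6x}\bigr)=O(2^{x/4}).$$
By (Q2), the average of $2^{x/2}\mathbf 1[\text{typical}]$ is $O(2^{k/2})$. By Cauchy–Schwarz, these pairs contribute $O(2^{-k/2}2^{k/4})$ to $\operatorname{avg}|J-J_0|$. Atypical pairs contribute $\tilde O(\varepsilon)$. This proves the bound on $\varphi$. $\square$

*Proof of Lemma 2.3.* Let $\Delta$ be the sum, over both sides, of the sum in Lemma 3.4 and of all the variables $|\Psi|$ in Lemma 3.5. Then $\mathbb E\Delta=\tilde O(\varepsilon^{1/4})$. Choose $T$ small enough that Lemma 3.5 applies, $\mathbb E\Delta=O(\varepsilon^{1/5})$, and the sum of all the numbers $|\varphi|$ is at most an absolute constant $c_0\ge1$. Then choose $K$ with $(K/2-1)^2\ge4c_0$.

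Suppose $\chi_i=1$. Since $\mu_i$ sums to 1 on each level, $\Lambda\ge1-\Delta$. A wire violating (A1) has $F_i(e)\le2|F_i(e)-\mu_i(e)|$, so (A1) removes weight at most $2\Delta$. By Lemma 3.5, (A2) removes at most $\Lambda/4+\Delta$. Therefore
$$r_i/\lambda\ge\tfrac34(1-\Delta)-3\Delta.$$
This is at least $1/2$ when $\Delta\le1/15$. Markov's inequality completes the proof. $\square$

## 4 Applications

### 4.1 Weighted circuit switching

Let the wire capacity be $B$. A fractional routing gives a fractional selection of pairs in which each input and output has degree at most $B$. By integrality of bipartite $B$-matching, an integral selection of at least the same weight exists. It splits into $B$ matchings and hence, by Theorem 1.1, into $BC$ passes. The $B$ heaviest passes prove Corollary 1.2(1).

### 4.2 One pass for a constant fraction of the terminals

Take an integer $c$ with $2^c\ge C$ and write $L=L'+2c+1$. Use the inputs $0^cs0^{c+1}$ and outputs $0^{c+1}d0^c$, where $|s|=|d|=L'$. Route the given bijection $s\mapsto d$ through the $2L'$-stage network on $L'$ bits. If a request has middle string $m$ and belongs to pass $P\in\{0,1\}^c$, give it the word
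$$0^c\,s\,0^{c+1}\;P\,m\,P\;0^{c+1}\,d\,0^c .$$
This is a path in $S_{2L-1}$. Every window of length $L$ contains $s$, or contains $d$, or contains a copy of $P$ together with all the bits of a length-$L'$ window of $smd$. In each case it determines the request. This proves Corollary 1.2(2).

### 4.3 Fewer stages

Let $r_1=\lfloor r/2\rfloor$ and $r_2=\lceil r/2\rceil$. Route through $S_{2L}$, then delete the first $r_1$ and last $r_2$ bits of each middle string. A new window contains at least $r_2$ bits of the source or at least $r_1$ bits of the destination. In the first case, together with the deleted prefix, it determines the old window containing the same source bits. The second case is symmetric. So the congestion is at most $C2^{r_2}$.

For the lower bound, take the bit-reversal permutation. The $2^{L-r_2}$ sources ending in $0^{r_2}$ have destinations beginning with $0^{r_1}$. At one level all their paths use wires of the form $0^{r_2}m0^{r_1}$, and there are only $2^{L-r}$ of these. The congestion is at least $2^{r_1}$. This proves Corollary 1.2(3).

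### 4.4 Online circuit switching

With more stages, the walks from the two ends can be coupled directly. We need a conditional mixing estimate of the kind used in [MRS09, OAI26]. We claim no novelty for its method, and give a proof in the appendix.

**Lemma 4.1.** *Set the switches of $S_N$ independently and uniformly. Fix an input $s$. Independently of the switches, let $\mathcal S$ contain each other input independently with probability at most $\delta\le1/8$. Given $\mathcal S$ and the paths of its members, let $x$ be the law of the output reached by $s$, minus the uniform law on the free outputs. Then*
$$\mathbb E\|x\|_1\le\bigl(n(1/2+2\delta)^N\bigr)^{1/2}+2e^{-\delta n/3}.$$

*Proof of Theorem 1.3.* Let $1/\delta=\lceil32/\eta\rceil$, so that the bound in Lemma 4.1 is $O_\eta(n^{-\eta/4})$. Keep $1/\delta$ copies of $S_{2N}$, each cut into two sides at level $N$.

An arriving request picks a uniformly random copy. It computes the endpoint laws of the walks of Section 2.2 from its input and from its output. It samples the two walks so that their endpoints are maximally coupled, and it *succeeds* if the endpoints agree. Both half-paths are kept until the request departs, even if it fails.

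Condition on the choices of copies. On each side of a copy, the current half-paths have the law of paths under independent uniform switch settings. An arrival preserves this property because its walk has the correct conditional law. A departure only takes a marginal. So Lemma 4.1 applies to both sides.

Suppose the chosen copy has at most $2\delta n$ active requests, of which $f$ have failed. The uniform laws on its two sets of free middle wires then have total variation distance at most $2f/n$. If every earlier request fails with probability at most $p$, then $\mathbb Ef\le\delta np$. So the new request fails with probability at most $O_\eta(n^{-\eta/4})+2\delta p$. By induction, every request fails with probability $O_\eta(n^{-\eta/4})$.

Run $\lceil8/\eta\rceil$ independent versions of this system on all requests, and use any successful path. The congestion is at most the total number of copies, which is $O(\eta^{-2})$. Each endpoint law is computed in one sweep over the network. $\square$

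## References

[ALM96] S. Arora, F. T. Leighton and B. Maggs. On-line algorithms for path selection in a nonblocking network. *SIAM J. Comput.* 25, 1996.

[Ben75] V. E. Beneš. Proving the rearrangeability of connecting networks by group calculation. *Bell System Tech. J.* 54, 1975.

[Bra14] W. F. Bradley. Superconcentration on a pair of butterflies. arXiv:1401.7263.

[Cho26] P. Chojecki. Beneš and shuffle-exchange counterexamples. arXiv:2607.15296.

[C+98] R. Cole, B. Maggs, F. Meyer auf der Heide, M. Mitzenmacher, A. Richa, K. Schröder, R. Sitaraman and B. Vöcking. Randomized protocols for low-congestion circuit routing in multistage interconnection networks. *STOC*, 1998.

[HS14] D. G. Harris and A. Srinivasan. The Moser–Tardos framework with partial resampling. arXiv:1406.5943.

[LT89] N. Linial and M. Tarsi. Interpolation between bases and the shuffle exchange network. *European J. Combin.* 10, 1989.

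[MR02] M. Molloy and B. Reed. *Graph Colouring and the Probabilistic Method.* Springer, 2002.

[MRS09] B. Morris, P. Rogaway and T. Stegers. How to encipher messages on a small domain. *CRYPTO*, 2009.

[MS15] D. Madan and S. Sen. Randomized rounding revisited with applications. arXiv:1507.08501.

[OAI26] OpenAI. Conditional permutations in a revealed switching environment, and companion preprints on the Thorp shuffle. github.com/openai/math, 2026.

[RT87] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7, 1987.

[VR88] A. Varma and C. S. Raghavendra. Rearrangeability of multistage shuffle/exchange networks. *IEEE Trans. Commun.* 36, 1988.

## A Appendix

**Proof of Lemma 2.1.** At most $2^{H+\ell}$ sources agree with $s_i$ outside the first $H+\ell$ bits. Any other request has the same $(a,b)$ as $i$ with probability at most $2^{-2H}$. So $i$ is crowded with probability at most $2^{\ell-H}=\varepsilon$.

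Each count in the definition of balance has mean $2^{L-R-2H}$. Each of its indicators is pairwise independent of all but at most $2^{H+1}$ of them, including itself. So the variance is at most $2^{H+1}$ times the mean. By Chebyshev's inequality, the count is out of range with probability at most $2^{1+5H+R-L}$. There are $2^{1+R+2H}$ counts, so balance fails with probability at most $2^{2+13H-L}\le\varepsilon$. $\square$

**Proof of Lemma 4.1.** Let $\mu_j$ be the conditional law of the position of $s$ at level $j$, and let $x_j$ be $\mu_j$ minus the uniform law on the free wires. Both vectors vanish on used wires. Both are averaged at an unset switch and carried along the free transition at a set switch.

For $j\le L$, the two in-wires $e,e'$ of a switch at stage $j$ are fed by disjoint sets of inputs and switches. If $e$ is reachable from $s$, then $\mu_{j-1}(e')=0$, and $e'$ is used with probability at most $\delta$, independently of $\mu_{j-1}(e)$. Hence
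$$\mathbb E\|x_L\|_2^2\le\mathbb E\|\mu_L\|_2^2\le\bigl((1+\delta)/2\bigr)^L.$$

Now condition on a set $\mathcal S$ with $|\mathcal S|\le2\delta n$, and let $j>L$. Writing $e'$ for the partner of $e$ at stage $j$,
$$\|x_{j-1}\|_2^2-\|x_j\|_2^2=\frac12\sum_ex_{j-1}(e)^2\,\mathbf 1[e'\text{ is free}]-\sum_{\{e,e'\}}x_{j-1}(e)\,x_{j-1}(e').$$
Condition also on the first $j-L$ stages. Split the wires into two halves according to the bit appended at stage $j-L$. During the next $L-1$ stages the halves evolve independently. In each half, the law of the outcome is invariant under adding a fixed string to the $L-1$ new bits. Stage $j$ pairs corresponding wires of the two halves.

Each half has at least a fraction $1-4\delta$ of its wires free. So the first sum has expectation at least $(1-4\delta)\mathbb E\|x_{j-1}\|_2^2$. The totals $X_0,X_1$ of $x$ on the two halves are conserved, and $X_0+X_1=0$. So the second sum has expectation $2X_0X_1/n\le0$. It follows that
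$$\mathbb E\|x_j\|_2^2\le(1/2+2\delta)\,\mathbb E\|x_{j-1}\|_2^2 .$$
To finish, use $\|x\|_1\le\min(2,\sqrt n\,\|x\|_2)$ and the Chernoff bound $\Pr[|\mathcal S|>2\delta n]\le e^{-\delta n/3}$. $\square$
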